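\documentclass[10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Jac}{Jac}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
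\newcommand{\cF}{\mathcal{F}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Iin}{I_{\mathrm{in}}}
\newcommand{\Iout}{I_{\mathrm{out}}}

\title{The optimal convergence rate of subgradient descent\\ on stratified functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case rate of the constant step size subgradient method on functions that are smooth along a stratification and satisfy a global projection formula. This class was introduced by Chzhen and Schechtman, and it contains all locally Lipschitz semialgebraic functions on compact semialgebraic sets. They bounded the mean squared Riemannian gradient on nearby strata after $K$ steps by $O(K^{-2/(3R+8)})$, where $R$ is the rank of the stratification, and asked whether such a dependence is intrinsic. Under the same assumptions we prove the rate $K^{-1/(R+1)}$, and we show that it is optimal for every $R\ge1$. The upper bound comes from a single min--max Lyapunov function. For the lower bound we construct, for each step size $\gamma$, a periodic orbit along which the squared stationarity measure is at least of order $\gamma^{1/R}$, even after Goldstein convexification over balls of constant radius. We also extend the upper bound to decreasing step sizes and to stochastic subgradients.
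\end{abstract}

\noindent\textbf{Keywords.} Subgradient method, stratification, lower bound, Goldstein stationarity.

\section{Introduction}

This paper concerns the speed at which the subgradient method
\begin{equation}\label{eq:method}
x_{k+1}=x_k-\gamma v_k,\qquad v_k\in\partial f(x_k),
\end{equation}
approaches stationarity. Here $f:\R^d\to\R$ is locally Lipschitz, $\partial f$ is its Clarke subdifferential and $\gamma>0$.

Rates for \eqref{eq:method} are well understood when $f$ is smooth or weakly convex \cite{DD19}. Many other objectives are smooth along the pieces of a stratification, and their subgradients project onto the Riemannian gradients of these pieces \cite{BDLS}. This fact underlies the asymptotic theory \cite{DDKL}. Chzhen and Schechtman \cite{CS} isolated a quantitative form of it, recalled as Assumption~\ref{ass:main} below, and derived a finite-time bound. Let $R$ be the rank of the stratification and let $g_\cX=f\circ\pi_\cX$, where $\pi_\cX$ is the projection onto the stratum $\cX$. Their main theorem \cite[Theorem 2]{CS} provides, for $0<\alpha<\beta<1/(R+1)$ and small $\gamma$, strata $\Psi_k$ with $\dist(x_k,\Psi_k)\le\gamma^{\alpha+\rank(\Psi_k)\beta}$ and
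\begin{equation}\label{eq:CS}
\frac1K\sum_{k=1}^K\norm{\nabla g_{\Psi_k}(x_k)}^2\le C\Big(\frac{g_{\Psi_1}(x_1)-g_{\Psi_K}(x_{K+1})}{\gamma K}+\gamma^{\beta-\alpha}+\gamma^{2\alpha}\Big).
\end{equation}
They deduce the rate $K^{-2/(3R+8)}$. The best tuning of \eqref{eq:CS} gives every exponent below $2/(3R+5)$. Since $R$ can be as large as $d$, they ask \cite[Section 2.3]{CS} whether this deterioration is intrinsic to the method under their assumption, or whether it can be removed, perhaps by a Goldstein-type convexification of the stationarity measure.

We find the exact exponent and thereby answer the question.
\begin{itemize}
\item Theorem~\ref{thm:upper} replaces the switching term $\gamma^{\beta-\alpha}$ in \eqref{eq:CS} by its square and enlarges the range of parameters to $\beta\le1/R$. The error term becomes $\gamma^{1/R}$ and the rate becomes $K^{-1/(R+1)}$.
\item Theorem~\ref{thm:lower} shows that $\gamma^{1/R}$ cannot be improved, for any $R\ge1$. This holds for every choice of nearby strata, for the best iterate in place of the average, and after Goldstein convexification. The minimax rate of the method is therefore of order $K^{-1/(R+1)}$ (Corollary~\ref{cor:minimax}).
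\item The Lyapunov function behind Theorem~\ref{thm:upper} does not depend on the trajectory. As a result it also handles stochastic subgradients, for which it gives the rate $K^{-1/(R+2)}$ (Theorem~\ref{thm:noise}).
\end{itemize}

Section~\ref{sec:main} states the assumptions and the results. Theorems~\ref{thm:upper} and~\ref{thm:lower} are proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. The extensions are in Section~\ref{sec:ext}, and three auxiliary lemmas are proved in Section~\ref{sec:rem}.

\subsection{Notation}

A \emph{stratification} $\bX$ of a closed set $\cK\subset\R^d$ is a finite partition of $\cK$ into connected $C^2$ submanifolds, called strata, such that the frontier $\overline\cX\setminus\cX$ of each stratum is a union of strata of smaller dimension. Let $\sX_j$ be the union of the strata of dimension at most $j$, and put
\[
d_\cX(x)=\dist(x,\cX),\qquad \rho_\cX(x)=\min\{1,\dist(x,\sX_{\dim\cX-1})\},
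\]
with $\rho_\cX=1$ if $\sX_{\dim\cX-1}$ is empty. For $y\in\cX$, we write $P_y$ for the orthogonal projection onto the tangent space of $\cX$ at $y$, and $\nabla_\cX f(y)$ for the Riemannian gradient of $f_{|\cX}$.

Strata of dimension less than $d$ are called \emph{singular}; the others are open. We denote by $\bS$ the set of singular strata and put $n=|\bS|$. The \emph{rank} $R$ of $\bX$ is the number of distinct dimensions of singular strata. The rank of a stratum $\cX$ is the number of distinct dimensions below $\dim\cX$ that occur in $\bX$, so open strata have rank $R$.\footnote{These are the ranks of \cite{CS} when $\cK$ has an interior point, as in the construction used there. Otherwise our $R$ exceeds theirs by one, and Theorem~\ref{thm:upper} still covers all the parameters allowed in \eqref{eq:CS}.}

\section{Assumptions and summary of main results}\label{sec:main}

Fix a locally Lipschitz $f:\R^d\to\R$ and a stratification $\bX$ of a closed set $\cK$, of rank $R\ge1$. The following hypotheses are those of \cite{CS}.

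\begin{assumption}\label{ass:lip}
For some $G>0$, the function $f$ is $G$-Lipschitz on $\cK$, and $\norm v\le G$ whenever $x\in\cK$ and $v\in\partial f(x)$.
\end{assumption}

\begin{assumption}\label{ass:main}
There are constants $L_0,L_1,L_2$ such that each $\cX\in\bX$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item The function $f_{|\cX}$ is $C^2$.
\item The inner distance in $\cX$ between $y,y'\in\cX$ is at most $L_0\norm{y-y'}$.
\item For $y,y'\in\cX$ one has $\norm{P_y-P_{y'}}\le L_1\norm{y-y'}/\rho_\cX(y)$.
\item For $x\in\cK$, $v\in\partial f(x)$ and $y\in\cX$,
\begin{equation}\label{eq:proj}
\norm{P_yv-\nabla_\cX f(y)}\le L_2\frac{\norm{x-y}}{\rho_\cX(y)}.
\end{equation}
\end{enumerate}
\end{assumption}

\subsection{Examples}

\begin{example}
Let $\cK$ be compact, and let $f$ and $\cK$ be semialgebraic, or definable in a polynomially bounded o-minimal structure. Then Assumption~\ref{ass:main} holds for some stratification \cite[Theorem 1]{CS}. Our proofs do not use definability.
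\end{example}

\begin{example}\label{ex:flag}
Let $d=12R+2$ and write $x=(z_0,\dots,z_R)$ with $z_0\in\R^2$ and $z_1,\dots,z_R\in\R^{12}$. Put $z_{>r}=(z_{r+1},\dots,z_R)$. The sets
\[
\cX_0=\{z_{>0}=0\},\qquad \cX_r=\{z_r\ne0,\ z_{>r}=0\}\quad(1\le r\le R)
\]
form a stratification of $\cK=\R^d$ of rank $R$, which satisfies (ii) and (iii) with $L_0=L_1=1$. On $\cX_r$, the map $P_y$ is the projection $\Pi_r$ onto the coordinates $z_0,\dots,z_r$. We denote by $\cF_R(L)$ the class of functions with $|f|\le L$ that satisfy Assumptions~\ref{ass:lip} and~\ref{ass:main} for this stratification with $G=L_2=L$.
\end{example}

\subsection{Main results}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:lip} and~\ref{ass:main} hold, and let $0<\alpha<\beta\le1/R$. There are $\gamma_0,C>0$ such that for each $\gamma\le\gamma_0$ there is a map $\Psi:\cK\to\bX$ with the following properties. For every $x\in\cK$, the function $g_{\Psi(x)}$ is $C^1$ near $x$ and
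\[
\dist(x,\Psi(x))\le\gamma^{\alpha+\rank(\Psi(x))\beta}.
\]
For every $K\ge1$ and every sequence \eqref{eq:method} with $x_1,\dots,x_K\in\cK$,
\[
\frac1K\sum_{k=1}^K\norm{\nabla g_{\Psi(x_k)}(x_k)}^2\le
\frac{16\,(f(x_1)-f(x_K))+C\gamma^\beta}{\gamma K}+C\big(\gamma^{2(\beta-\alpha)}+\gamma^{2\alpha}\big).
\]
\end{theorem}

The descent term corresponds to the one in \eqref{eq:CS}, whose numerator is $f(x_1)-f(x_K)+O(\gamma^\alpha)$. The constant $C$ is polynomial in $n,G,L_1,L_2$ and has no further dependence on $d$. Taking $\beta=2\alpha=1/R$ gives the following rate.

\begin{corollary}\label{cor:rate}
Suppose in addition that $f$ is bounded on $\cK$. If $K$ is large, $\gamma=K^{-R/(R+1)}$ and $x_1,\dots,x_K\in\cK$, then the strata $\Psi_k=\Psi(x_k)$ satisfy
\[
\frac1K\sum_{k=1}^K\norm{\nabla g_{\Psi_k}(x_k)}^2\le CK^{-\frac1{R+1}}
\qquad\text{and}\qquad
\dist(x_k,\Psi_k)\le K^{-\frac{2\rank(\Psi_k)+1}{2R+2}}.
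\]
\end{corollary}

We state the lower bound for a weak notion of stationarity, so that it applies to the stronger ones as well. For $y\in\cX\in\bX$ let $D(y)=\{v:P_yv=\nabla_\cX f(y)\}$, and define
\[
\cM_\eta(x)=\dist\Big(0,\ \conv\bigcup_{y\in\cK,\ \norm{y-x}\le\eta}D(y)\Big).
\]
The set $D(y)$ contains $\nabla_\cX f(y)$ and, by \eqref{eq:proj}, all of $\partial f(y)$. Hence $\cM_\eta(x)$ is at most the norm of any Riemannian gradient taken within distance $\eta$ of $x$. When $\cK=\R^d$, it is also at most the least norm in the Goldstein $\eta$-subdifferential \cite{Gol}. In Theorem~\ref{thm:upper} we have, by \eqref{eq:gradg} below,
\begin{equation}\label{eq:Mg}
\cM_\eta(x)\le\tfrac32\norm{\nabla g_{\Psi(x)}(x)}\qquad\text{for }\eta\ge\gamma^\alpha.
\end{equation}

\begin{theorem}\label{thm:lower}
For every $R\ge1$ there are $L\ge1$ and $c\in(0,1]$ with the following properties.
\begin{enumerate}[label=(\roman*)]
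\item For every $\gamma\in(0,1]$ there are a compactly supported semialgebraic $f\in\cF_R(L)$ and a periodic sequence \eqref{eq:method} such that
\[
\cM_c(x_k)^2\ge c\,\gamma^{1/R}\qquad\text{for all }k.
\]
\item There are one compactly supported $f\in\cF_R(L)$ and step sizes $\gamma_j\to0$ such that, for each $j$, the method with step $\gamma_j$ has a periodic orbit with $\cM_{\eta_j}(x_k)^2\ge\eta_j\gamma_j^{1/R}$ for all $k$, where $\eta_j=1/\log(1/\gamma_j)$.
\end{enumerate}
\end{theorem}

Along a periodic orbit the descent term tends to zero as $K\to\infty$. Thus (i) shows that the error $\gamma^{1/R}$ is sharp up to a constant. By (ii), its exponent cannot be raised even if $C$ and $\gamma_0$ depend on $f$ in an arbitrary way.

\begin{corollary}\label{cor:minimax}
Let $L,c$ be as in Theorem~\ref{thm:lower}. There are $c',C'>0$, depending only on $R$, such that for all $K\ge1$,
\[
c'K^{-\frac1{R+1}}\le\inf_{0<\gamma\le1}\ \sup_{f\in\cF_R(L)}\ \sup_{(x_k)}\ \min_{k\le K}\cM_c(x_k)^2\le C'K^{-\frac1{R+1}},
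\]
where $(x_k)$ ranges over the sequences \eqref{eq:method}.
\end{corollary}

\subsection{Further discussion and related works}

\paragraph{On the upper bound.}
The comparison of projected iterates with a Riemannian gradient method appears, in local form, in \cite{BHS,DDJ}. Lai and Song \cite{LS} followed a trajectory through successive strata in order to bound its diameter. From \cite{CS} we take the inner and outer neighbourhoods, the regularity of the projections (Lemma~\ref{lem:projection}) and the descent estimate along one stratum. What changes is the way these estimates are joined. The selection in \cite{CS} inspects the whole trajectory, whereas we build one function of the current point. Min--max Lyapunov functions are also used for switched systems; see \cite{DTZ}.

\paragraph{On the lower bound.}
Daniilidis and Drusvyatskiy \cite{DaD} found periodic subgradient curves for general Lipschitz functions. Closer to our construction is an example of R\'ios-Zertuche \cite[Section 3]{RZ} for vanishing step sizes. There a critical arc in the style of Whitney \cite{Whi} is closed into a loop, and the function is adjusted so that a prescribed sequence becomes a subgradient sequence. We use both ideas, together with a trigonometric form of Assouad's snowflake embedding \cite{Ass}. The new part is the coupling of $R$ such loops, at separated scales, within the constraint \eqref{eq:proj}.

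\paragraph{Comparison with oracle complexity.}
Other, randomized, algorithms reach Goldstein stationarity at dimension-free rates \cite{Zha}. Deterministic algorithms cannot do so on general Lipschitz functions \cite{Jor}, and they need exponentially many queries \cite{DY,Kor}. Those results do not control the rank or the constants in Assumption~\ref{ass:main}. Theorem~\ref{thm:lower} keeps these quantities and the dimension fixed, and it concerns only the method \eqref{eq:method}.

\paragraph{Scope of the optimality statement.}
The exponent is optimal as a function of $R$ for the class defined by Assumptions~\ref{ass:lip} and~\ref{ass:main}. We do not bound the degree of the functions in Theorem~\ref{thm:lower}(i), and the function in (ii) is not semialgebraic. The theorem therefore does not exclude a better exponent for a fixed semialgebraic function, but it shows that a proof would have to use more than these assumptions. We have not tried to minimize the dimension $12R+2$.

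\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

We first describe the idea. Each singular stratum is given an inner radius $a$ and a much larger outer radius $b$. A change of stratum made at the inner radius costs $O(a)$, and two such changes are separated by a crossing of the region between the radii. In \cite{CS} the crossings are counted using the maximal speed $G$, which leads to the error $a/b$. We spread the cost over this region instead, as a potential of slope $O(a/b)$, and evaluate the potential at the \emph{projected} point. That point moves at speed about $\norm{\nabla g}$. The potential then contributes about $\gamma(a/b)\norm{\nabla g}$ per step, and the descent absorbs this at the price $\gamma(a/b)^2$.

\subsection{Consequences of assumptions}

Put $c_0=1/(8L_0^2L_1+4)$ and $\cC^*(\cX)=\{d_\cX<c_0\rho_\cX\}$. The next lemma is a form of \cite[Lemma 3.1]{CS}. A proof is included in Section~\ref{sec:rem}.

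\begin{lemma}\label{lem:projection}
For $\cX\in\bS$, the projection $\pi_\cX$ is well defined and $C^1$ on $\cC^*(\cX)$. At a point $x$ of this set with projection $y$, the matrix $J=\Jac\pi_\cX(x)$ is symmetric, $J=JP_y$, and $\frac23P_y\preceq J\preceq2P_y$. In particular,
\begin{equation}\label{eq:gradg}
\tfrac23\norm{\nabla_\cX f(y)}\le\norm{\nabla g_\cX(x)}\le2\norm{\nabla_\cX f(y)}.
\end{equation}
\end{lemma}

Let $\bar f$ be a $G$-Lipschitz extension of $f_{|\cK}$ to $\R^d$. We extend the projections as well. Set $\tilde\pi_\cX(z)=z$ outside $\cC^*(\cX)$, and inside put
\[
\tilde\pi_\cX(z)=z+\min\Big\{1,\,2-\frac{2d_\cX(z)}{c_0\rho_\cX(z)}\Big\}\,(\pi_\cX(z)-z).
\]
Then $\norm{\tilde\pi_\cX(z)-z}\le d_\cX(z)$ everywhere, and $\tilde\pi_\cX=\pi_\cX$ on $\{d_\cX<c_0\rho_\cX/2\}$. On $\cC^*(\cX)$ the scalar factor has local Lipschitz constant at most $4/(c_0\rho_\cX)$, and it multiplies a vector of norm at most $c_0\rho_\cX$. Thus $\tilde\pi_\cX-\mathrm{id}$ has uniformly bounded local Lipschitz constants on this open set. It is continuous on $\R^d$ and vanishes elsewhere, so $\tilde\pi_\cX$ is Lipschitz.

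\subsection{Nested neighbourhoods and the Lyapunov function}

Fix $\kappa,\delta>0$ such that
\begin{equation}\label{eq:omega}
\omega:=\delta+\frac\kappa\delta\le\frac{c_0}{20n}.
\end{equation}
Note that $\kappa\le\omega^2$. For a singular stratum $\cX$ of rank $r$, define two radii and a weight by
\[
a_\cX=\kappa^{r+1},\qquad b_\cX=\delta\kappa^r,\qquad w_\cX=10Ga_\cX\max\{0,\,1-d_\cX/b_\cX\}.
\]
For $A\subset\bS$ and $0\le r\le R$, let $W_{A,r}$ be the sum of the weights $w_\cY$ over all $\cY\in\bS\setminus A$ of rank at most $r$. Its Lipschitz constant is at most $10nG\omega\le G$.

We represent all the open strata by one extra index $\top$, of rank $R$. For $(z,t)\in\R^d\times\R$ and $\cX\in A$, put
\[
\phi_{A,\cX}(z,t)=(\bar f+W_{A,\rank\cX})(\tilde\pi_\cX(z))+5Ga_\cX,\qquad
\phi_{A,\top}(z,t)=t+W_{A,R}(z),
\]
and define
\begin{equation}\label{eq:H}
H=\min_{A\subset\bS}\Phi_A,\qquad \Phi_A=\max_{i\in A\cup\{\top\}}\phi_{A,i}.
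\end{equation}
In words, a stratum may be left out of the maximum at the price of its weight. The Lyapunov function is $F(x)=H(x,\bar f(x))$; the variable $t$ is kept separate for use in Section~\ref{sec:ext}. All these functions are Lipschitz. Using the index $\top$ for the lower bound and $A=\emptyset$ for the upper bound, we get
\begin{equation}\label{eq:close}
t\le H(z,t)\le t+10nG\kappa.
\end{equation}

\begin{definition}
A stratum $\cX\in\bS$ is \emph{valid} at $z$ if $d_\cX(z)\le(n+1)b_\cX$ and $d_\cY(z)\ge a_\cY$ for every $\cY$ of smaller rank. The index $\top$ is valid at $z$ if $d_\cY(z)\ge a_\cY$ for every $\cY\in\bS$.
\end{definition}

\begin{lemma}\label{lem:valid}
If $|t-\bar f(z)|\le G\kappa^R$, then $H(z,t)=\phi_{A,i}(z,t)$ for some $A\subset\bS$ and some $i\in A\cup\{\top\}$ that is valid at $z$.
\end{lemma}

\begin{proof}
Throughout, $\phi$, $\Phi$ and $H$ are evaluated at $(z,t)$.

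\emph{Part I: removing distant strata.} For each $r<R$, the pigeonhole principle gives $m_r\in\{1,\dots,n+1\}$ such that no stratum $\cY$ of rank $r$ has $d_\cY(z)/b_\cY\in(m_r,m_r+1]$. Let
\[
B=\{\cX\in\bS:\ d_\cX(z)\le m_{\rank\cX}\,b_\cX\}.
\]
If $\cY\in\bS\setminus B$ has rank $r$, then $d_\cY(z)>(m_r+1)b_\cY$, so $w_\cY$ vanishes on the closed ball of centre $z$ and radius $m_rb_\cY$. This ball contains $\tilde\pi_\cX(z)$ for every $\cX\in B$ of rank at least $r$. For rank $r$ this follows from the definition of $B$, and for larger ranks from $(n+1)b_\cX\le(n+1)\kappa b_\cY\le b_\cY$. Consequently $\phi_{A\cap B,i}=\phi_{A,i}$ for every $A$ and every $i\in(A\cap B)\cup\{\top\}$, and so $\Phi_{A\cap B}\le\Phi_A$. We may therefore choose a minimizer $A\subset B$ in \eqref{eq:H}.

\emph{Part II: removing high ranks.} If $\top$ is valid, then so is every element of $B$, and we are done. Otherwise choose $\cY\in\bS$ of least rank $r$ with $d_\cY(z)<a_\cY$, and write $a=a_\cY$. Then $\cY\in B$, and all elements of $B$ of rank at most $r$ are valid. Put $A'=A\cup\{\cY\}$ and $h=(\bar f+W_{A',r})(z)$. Since $\bar f+W_{A',r}$ is $2G$-Lipschitz,
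\begin{equation}\label{eq:37}
h+3Ga\le\phi_{A',\cY}\le h+7Ga.
\end{equation}
The set $A'$ is also a minimizer. Indeed, suppose $\cY\notin A$. Since $w_\cY(z)\ge9Ga$ and $t\ge\bar f(z)-Ga$, we have
\[
\Phi_A\ge\phi_{A,\top}\ge h+8Ga\ge\phi_{A',\cY}.
\]
Moreover $\phi_{A',i}\le\phi_{A,i}$ for $i\in A\cup\{\top\}$. Hence $\Phi_{A'}\le\Phi_A$.

The weights of rank greater than $r$ add up to at most $10nG\omega a$. Thus $\phi_{A',\top}\le h+Ga+10nG\omega a\le h+2Ga$. If $\cX\in A'$ has rank greater than $r$, then $\norm{\tilde\pi_\cX(z)-z}\le(n+1)\omega a$ and $a_\cX\le\omega a$, so
\[
\phi_{A',\cX}\le h+\big(2(n+1)+10n+5\big)G\omega a\le h+Ga.
\]
By \eqref{eq:37}, the maximum $\Phi_{A'}=H$ is attained at an element of $A'\subset B$ of rank at most $r$. This element is valid.
\end{proof}

\subsection{Strata selection and descent}

Call $\cX\in\bX$ \emph{admissible} at $x\in\cK$ if it is open and contains $x$, or if it is singular and
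\begin{equation}\label{eq:adm}
d_\cX(x)\le(n+2)b_\cX,\qquad \rho_\cX(x)\ge\tfrac12\kappa^{\rank\cX}.
\end{equation}
In the second case $x\in\cC^*(\cX)$ by \eqref{eq:omega}. In both cases $g_\cX$ is $C^1$ near $x$. Lemma~\ref{lem:valid}, applied at $(x,f(x))$, shows that an admissible stratum exists. Let $\Psi(x)$ be one that minimizes $\norm{\nabla g_\cX(x)}$, with ties broken in a fixed order. Finally put $c_1=1/(8G+4L_2+1)$.

\begin{proposition}\label{prop:descent}
Let $\norm u\le\kappa^R/8$, $|\tau|\le G\kappa^R/2$ and $F_{u,\tau}(x)=H(x+u,\bar f(x)+\tau)$. For all $x\in\cK$, $v\in\partial f(x)$ and $0<\gamma\le c_1\kappa^R$,
\begin{equation}\label{eq:descent}
F_{u,\tau}(x-\gamma v)\le F_{u,\tau}(x)-\frac\gamma{16}\norm{\nabla g_{\Psi(x)}(x)}^2+C\gamma\omega^2,
\end{equation}
where $C$ is polynomial in $n,G,L_1,L_2$.
\end{proposition}

\begin{proof}
For $s\in[0,\gamma]$ put $z_s=x-sv+u$ and $t_s=\bar f(x-sv)+\tau$. Then $\norm{z_s-x}\le\kappa^R/4$ and $|t_s-\bar f(z_s)|\le G\kappa^R$. Two Lipschitz functions of $s$ have the same derivative almost everywhere on the set where they agree. By Lemma~\ref{lem:valid}, for almost every $s$ there are therefore a set $A$ and an index $i$, valid at $z_s$, such that
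\[
\Delta:=\frac{d}{ds}F_{u,\tau}(x-sv)=\frac{d}{ds}\phi_{A,i}(z_s,t_s).
\]
It suffices to show that $\Delta\le-\frac1{16}\norm{\nabla g_\cX(x)}^2+C\omega^2$ for some $\cX$ admissible at $x$.

\emph{Case 1: $i=\cX$ is singular, of rank $r$.} Validity gives $d_\cX(z_s)\le(n+1)\delta\kappa^r$ and $\rho_\cX(z_s)\ge\kappa^r$. Hence $\tilde\pi_\cX=\pi_\cX$ near $z_s$. Since $\kappa^R\le b_\cX\le\kappa^r$, the stratum $\cX$ is admissible at $x$. The points $y=\pi_\cX(z_s)$ and $y_0=\pi_\cX(x)$ are within $(n+2)\delta\kappa^r$ of $x$, so $\rho_\cX\ge\kappa^r/4$ at both. Items (iii) and (iv) of Assumption~\ref{ass:main} give
\begin{equation}\label{eq:three}
\norm{P_yv-\nabla_\cX f(y)}+\norm{P_{y_0}v-\nabla_\cX f(y_0)}+\norm{P_yv-P_{y_0}v}\le C\delta.
\end{equation}
Let $J=\Jac\pi_\cX(z_s)$. The projected point has velocity $-Jv$, and $\norm{Jv}\le2\norm{P_yv}$. Therefore
\[
\Delta\le-\ip{\nabla_\cX f(y)}{Jv}+10nG\omega\norm{Jv}
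\le-\tfrac23\norm{P_yv}^2+C\omega\norm{P_yv}
\le-\tfrac12\norm{P_yv}^2+C\omega^2.
\]
By \eqref{eq:three} and \eqref{eq:gradg},
\[
\norm{P_yv}^2\ge\tfrac12\norm{\nabla_\cX f(y_0)}^2-C\delta^2\ge\tfrac18\norm{\nabla g_\cX(x)}^2-C\delta^2,
\]
and the claim follows.

\emph{Case 2: $i=\top$.} Now $\dist(x,\sX_{d-1})\ge\frac34\kappa^R$. So $x$ lies in an open stratum $\cX$, which contains the open ball of radius $\frac34\kappa^R$ about $x$, and $v=\nabla f(x)=\nabla g_\cX(x)$. By \eqref{eq:proj} with $y=x-sv$,
\[
\norm{v-\nabla f(x-sv)}\le2L_2\gamma\kappa^{-R}\norm v\le\tfrac12\norm v.
\]
Hence $\Delta\le-\frac12\norm v^2+10nG\omega\norm v\le-\frac14\norm v^2+C\omega^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $\kappa=c_1^{-1/R}\gamma^\beta$ and $\delta=c_1\gamma^\alpha/(n+2)$. Then $\omega\le C(\gamma^\alpha+\gamma^{\beta-\alpha})$, so \eqref{eq:omega} holds for small $\gamma$. Also $c_1\kappa^R=\gamma^{R\beta}\ge\gamma$. The bound on $\dist(x,\Psi(x))$ follows from \eqref{eq:adm}. Now sum \eqref{eq:descent} for $F=F_{0,0}$ over $k=1,\dots,K$. By \eqref{eq:close},
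\[
F(x_1)\le f(x_1)+10nG\kappa,\qquad F(x_{K+1})\ge\bar f(x_{K+1})\ge f(x_K)-G^2\gamma.
\]
Dividing by $\gamma K/16$ gives the result.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We use the stratification of Example~\ref{ex:flag}. In this section and in Sections~\ref{sec:curve} and~\ref{sec:whitney}, the constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $R$ and may change from line to line. Let $\eps=2^{-m}$, where the integer $m$ is large in terms of $R$, and put
\[
N=\eps^{-2},\qquad a_r=\eps^{2r},\qquad b_r=\eps^{2r-1},\qquad \gamma=\eps^{2R}.
\]
Let $\T=\R/\Z$ and $e(t)=e^{2\pi it}$, and identify $\mathbb C$ with $\R^2$. Fix a smooth function $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

We prescribe the orbit first and then build the function. Each block $z_r$ runs around a closed curve at speed $\eps$. For part of each lap it is at distance about $a_r$ from the origin. There \eqref{eq:proj} allows $z_{r+1}$ to push it with a force of size $\eps$, and it stores this work by climbing along a Whitney-type arc. For another part of the lap it is at distance about $b_r$, where it spends the stored energy pushing $z_{r-1}$. The last block is driven by the discretization error. Each rank thus accounts for a factor $\eps^2$ in $\gamma$.

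\subsection{A closed curve and functions on it}

The two lemmas of this subsection are proved in Section~\ref{sec:rem}.

\begin{lemma}\label{lem:curve}
There is a smooth curve $Z:\T\to\R^{12}$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $c\eps\le\norm Z\le C$, $\norm{Z'}=1$ and $\norm{Z''}\le C/\norm Z^2$.
\item If $\theta,\theta'\in\T$ are at distance $h$ and $\ell=\norm{Z(\theta)-Z(\theta')}$, then $h\le C(\ell+\ell^2/\norm{Z(\theta)}^2)$. In particular, $\ell\ge c\min\{h,1/N\}$.
\item There are arcs $\Iin,\Iout\subset\T$ of length at least $c$ such that $\norm Z\le C\eps$ on $\Iin$ and $\norm Z\ge c$ on $\Iout$.
\end{enumerate}
\end{lemma}

Let $\Theta=\gamma\Z/\Z$, a finite subset of $\T$. A smooth function $\hat u$ on $\R^{12}$ \emph{extends} $u\in C^\infty(\T)$ if
\[
\hat u(Z(\theta))=u(\theta),\qquad\nabla\hat u(Z(\theta))=u'(\theta)Z'(\theta)\qquad(\theta\in\Theta).
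\]
We call $\hat u$ \emph{slow} if it is supported in $\{c\eps\le\norm z\le C\}$ and $\norm{\nabla^l\hat u(z)}\le C\norm z^{-l}$. We call it \emph{fast} if it is supported in $\{c\eps\le\norm z\le C\eps\}$ and $\norm{\nabla^l\hat u}\le CN^l$. Here and below $l$ ranges over $0,1,2$.

\begin{lemma}\label{lem:ext}
\begin{enumerate}[label=(\alph*)]
\item If $|u|+|u'|\le C$ and $|u''|\le C/\norm Z^2$, then $u$ has a slow extension. If $u$ is also supported in $\Iout$, the extension can be taken with support in $\{\norm z\ge c\}$.
\item If $u$ is supported in $\Iin$ and $|u^{(l)}|\le CN^l$, then $u$ has a fast extension.
\item There is a slow function $V$ with $\nabla V(Z(\theta))=N\big(Z(\theta+1/N)-Z(\theta)\big)-Z'(\theta)$ for all $\theta\in N^{-1}\Z$.
\end{enumerate}
\end{lemma}

\subsection{A sufficient condition for the projection formula}

Put $\mu_0(x)=1$ and $\mu_j(x)=\norm{z_j}$ for $j\ge1$.

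\begin{definition}
A \emph{term of level} $r\in\{0,\dots,R\}$ is a function $\psi(z_0,\dots,z_r)\,\chi(\norm{z_{>r}}/a_r)$, where $\psi$ is smooth, is supported in
\begin{equation}\label{eq:supp}
\{\norm{z_0}\le2,\quad ca_j\le\norm{z_j}\le Cb_j\ \text{ for }1\le j\le r\},
\end{equation}
and satisfies
\begin{equation}\label{eq:term}
\norm{\nabla^l\psi}\le Ca_r\mu_r^{-l},\qquad\norm{\Pi_i\nabla\psi}\le C\mu_{i+1}/\mu_i\quad(0\le i<r).
\end{equation}
For $r=R$ the cutoff factor is $1$.
\end{definition}

On the set \eqref{eq:supp} we have, for small $\eps$,
\begin{equation}\label{eq:order}
\mu_0\ge\mu_1\ge\dots\ge\mu_r\ge ca_r,\qquad \mu_{i+1}/\mu_i\ge c\eps^3\quad(i<r).
\end{equation}

\begin{lemma}\label{lem:term}
A term of any level belongs to $\cF_R(C)$ and is supported in $\{\norm x\le C\}$.
\end{lemma}

\begin{proof}
Let $\phi$ be a term of level $r$. The assertion on the support is clear. By \eqref{eq:term} and $\mu_r\ge ca_r$,
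\[
|\phi|+\norm{\nabla\phi}\le C,\qquad\norm{\nabla^2\phi}\le C/a_r,\qquad\norm{\Pi_r\nabla^2\phi}\le C/\mu_r.
\]
It remains to prove that $\norm{\Pi_i(\nabla\phi(x)-\nabla\phi(y))}\le C\norm{x-y}/\rho$ for $y\in\cX_i$, where $\rho=\min\{1,\mu_i(y)\}$. As $\nabla\phi$ is bounded, we may assume $\norm{x-y}\le\rho/2$. Then $\mu_i\ge\rho/2$ on the segment $[x,y]$.

Suppose $i\ge r$. Then $\norm{\Pi_i\nabla^2\phi}\le C/\mu_i$; for $i>r$ this holds because $\mu_i\le2a_r$ on the support of $\phi$. Integrating along the segment gives the claim.

Suppose $i<r$. The blocks of $y$ with indices $r$ and $i+1$ vanish, so $\nabla\phi(y)=0$ and $\mu_{i+1}(x)\le\norm{x-y}$. The claim now follows from the second bound in \eqref{eq:term}.
\end{proof}

\subsection{The periodic orbit}

\begin{proposition}\label{prop:orbit}
There is a smooth $f_\eps\in\cF_R(C)$, supported in $\{\norm x\le C\}$, for which \eqref{eq:method} with $\gamma=\eps^{2R}$ has a periodic orbit with $\cM_c(x_k)\ge\eps/3$ for all $k$.
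\end{proposition}

\begin{proof}
Put $\varrho_0=1/(2\pi)$. Consider the curve $x(t)$, of period $1/\eps$, given by
\[
z_0(t)=\varrho_0e(\eps t),\qquad z_r(t)=b_rZ(N^{r-1}t)\quad(1\le r\le R).
\]
The orbit will be $x_k=x(k\gamma)$. Note that $\dot z_r=\eps Z'(N^{r-1}t)$.

Write $z_0=\varrho e(\varphi)$ with $\varrho>0$ and $\varphi\in\T$, and let $\mathbf n=e(\varphi)$ and $\mathbf t=ie(\varphi)$. Since $1/\eps$ is an integer, the phase $\vartheta=(\varphi+\varrho-\varrho_0)/\eps\in\T$ is well defined, and
\begin{equation}\label{eq:phase}
\nabla\vartheta=\eps^{-1}\big(\mathbf n+(\varrho_0/\varrho)\mathbf t\big).
\end{equation}
On the curve, $\vartheta=t$ and $\dot z_0=\eps\mathbf t$.

\emph{Part I: a potential in the phase variables.} Choose smooth functions $p,q$ on $\T$, of mean $1$ and with $C^2$ norm at most $C$, supported in $\Iin$ and $\Iout$ respectively. Let $\bar p,\bar q$ be the periodic primitives of $p-1$ and $q-1$ that vanish at $0$, and let $S(t)=\sin(2\pi t)/(2\pi)$. For $(\vartheta,\theta_1,\dots,\theta_R)\in\T^{R+1}$ define
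\[
\vartheta_1=\vartheta,\qquad\vartheta_{r+1}=N\theta_r,\qquad\lambda_0=1,\qquad\lambda_r=p(\theta_r)(1+\lambda_{r-1})\qquad(1\le r\le R).
\]
Set $U=\sum_{r=1}^{R+1}a_rU_r$, where
\begin{align*}
U_r&=(1+\lambda_{r-1})\bar p(\theta_r)+\lambda_{r-1}\big[\bar q(\vartheta_r)-\bar q(\theta_r)+q(\theta_r)S(\theta_r-\vartheta_r)\big]\qquad(1\le r\le R),\\
U_{R+1}&=-\lambda_RS(\vartheta_{R+1}).
\end{align*}
At the $k$th iterate the phases are $\vartheta=k\gamma$ and $\theta_r=N^{r-1}k\gamma\in\Theta$. Thus $\vartheta_r=\theta_r$ for $r\le R$, and $\vartheta_{R+1}=0$ in $\T$. Regard $\lambda_{r-1}$, $\vartheta_r$ and $\theta_r$ as independent arguments of $U_r$. At such a point,
\[
\frac{\partial U_r}{\partial\vartheta_r}=-\lambda_{r-1}\quad(r\le R+1),\qquad
\frac{\partial U_r}{\partial\theta_r}=(1+\lambda_{r-1})(p(\theta_r)-1)+\lambda_{r-1}=\lambda_r-1\quad(r\le R).
\]
The variable $\theta_r$ enters $U$ through $U_r$, through $\vartheta_{r+1}$, and through $\lambda_r,\dots,\lambda_R$. The last dependence contributes $O(a_{r+1})$ to the derivative. Since $Na_{r+1}=a_r$, at every iterate we have
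\begin{equation}\label{eq:torque}
\frac{\partial U}{\partial\vartheta}=-\eps^2,\qquad
\frac{\partial U}{\partial\theta_r}=a_r(\lambda_r-1)-a_r\lambda_r+O(a_{r+1})=-a_r+O(a_{r+1}).
\end{equation}

\emph{Part II: transfer to $\R^d$.} Expand the $\lambda_j$ and apply the addition formula to $S(\theta_r-\vartheta_r)$. This writes $U$ as a sum of $O(1)$ products of functions of one phase each. We give $\vartheta$ the index $0$ and $\theta_j$ the index $j$. The \emph{level} of a product is the largest index $r$ occurring in it. Insert the factor $1$ for each missing index in $\{1,\dots,r\}$.

Replace each factor $u(\theta_j)$ by $\hat u(z_j/b_j)$, with $\hat u$ from Lemma~\ref{lem:ext}. A factor involving $N\theta_j$ always contains $p(\theta_j)$, so it has a fast extension. All the others have slow extensions. Replace a factor $u(\vartheta)$ by $\chi_0(z_0)u(\vartheta(z_0))$, where $\chi_0=\chi(4|\varrho-\varrho_0|/\varrho_0)$, and call this factor fast too. Finally, multiply a product of level $r$ by $\chi(\norm{z_0})\chi(\norm{z_{>r}}/a_r)$.

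In the variables $z_j$, a slow factor of index $j$ has $l$th derivative $O(\mu_j^{-l})$. A fast factor has $l$th derivative $O((\eps a_j)^{-l})$, and $\mu_j\asymp a_j$ on its support. We claim that each product is a term of its level $r$. The support condition \eqref{eq:supp} holds by construction. For \eqref{eq:term} there are three cases.
\begin{enumerate}
\item \emph{The coefficient is $a_r$ and all factors are slow.} These products come from $\bar p(\theta_r)$ and $\bar q(\theta_r)$. By \eqref{eq:order}, $\norm{\nabla^l\psi}\le Ca_r\mu_r^{-l}$ and $\norm{\Pi_i\nabla\psi}\le Ca_r/\mu_i\le C\mu_{i+1}/\mu_i$.
\item \emph{The coefficient is $a_{r+1}$ and only the factor of index $r$ is fast.} These come from $\bar q(\vartheta_{r+1})$ and from $U_{R+1}$. We have $a_{r+1}=\eps^2a_r$, and $\eps^2$ times a fast factor obeys the slow bounds. So the first case applies.
\item \emph{The coefficient is $a_r$, only the factor of index $r-1$ is fast, and the factor of index $r$ contains $q(\theta_r)$.} Here $\mu_{r-1}\asymp a_{r-1}$ and $\mu_r\asymp b_r=\eps a_{r-1}$ on the support. Each derivative therefore costs $O(1/\mu_r)$, which gives the first bound in \eqref{eq:term}. For $i=r-1$ we get $\norm{\Pi_i\nabla\psi}\le Ca_r/b_r=C\eps\le C\mu_r/\mu_{r-1}$. For $i<r-1$ we argue as in the first case.
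\end{enumerate}

Let $f_0$ be the sum of these terms and of two more, with the same cutoffs. One is $\eps\chi_0(z_0)(\varrho-\varrho_0)$, of level $0$. The other is $-a_RV(z_R/b_R)\prod_{j=1}^{R-1}\hat1(z_j/b_j)$, of level $R$, which falls under the first case.

All the cutoffs equal $1$ near the curve, because $\norm{z_{>r}(t)}\le C\eps a_r$. By \eqref{eq:phase}, \eqref{eq:torque} and the definition of an extension, at $x_k$ we have
\begin{align*}
\nabla_{z_0}f_0&=-\eps(\mathbf n+\mathbf t)+\eps\mathbf n=-\dot z_0,\\
\nabla_{z_r}f_0&=-\eps Z'(\theta_r)+O(\eps^3)=-\dot z_r+O(\eps^3)\qquad(1\le r<R),\\
\nabla_{z_R}f_0&=-\eps N\big(Z(\theta_R+1/N)-Z(\theta_R)\big)+O(\eps^3).
\end{align*}
The main term in the last line is exactly the last block of $(x_k-x_{k+1})/\gamma$. For $r<R$ we have $\gamma\norm{\ddot z_r}\le C\eps N^{r-R}\le C\eps^3$. Hence
\[
\xi_k:=\frac{x_k-x_{k+1}}\gamma-\nabla f_0(x_k)=O(\eps^3).
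\]

\emph{Part III: making the orbit exact.} Two distinct iterates in one period are at least $c\eps\gamma$ apart. Indeed, if their times differ modulo $1$, we apply Lemma~\ref{lem:curve}(b) to $z_1$. Otherwise their blocks $z_0$ are at least $c\eps$ apart. So, for a large constant $C_0$, the summands of
\[
\psi(x)=\sum_{k=1}^{1/(\eps\gamma)}\ip{\xi_k}{x-x_k}\,\chi\Big(\frac{C_0\norm{x-x_k}}{\eps\gamma}\Big)
\]
have disjoint supports, and these lie in a set of the form \eqref{eq:supp} with $r=R$. Moreover
\[
\norm{\nabla^l\psi}\le C\eps^3(\eps\gamma)^{1-l}=C\eps^{4-2l}a_Rb_R^{-l}\le Ca_R\mu_R^{-l}.
\]
By \eqref{eq:order}, also $\norm{\nabla\psi}\le C\eps^3\le C\mu_{i+1}/\mu_i$ on the support. Thus $\psi$ is a term of level $R$. Put $f_\eps=f_0+\psi$. Then $x_{k+1}=x_k-\gamma\nabla f_\eps(x_k)$ for all $k$. Since $f_\eps$ is a sum of $O(1)$ terms, Lemma~\ref{lem:term} gives $f_\eps\in\cF_R(C)$ and the bound on its support.

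\emph{Part IV: stationarity.} Let $\norm{y-x_k}\le\eta<\varrho_0/4$. Near $y$ the cutoffs in $z_0$ equal $1$. So $f_0$ depends on $z_0$ only through terms of levels $0$ and $1$, and we can write
\begin{equation}\label{eq:base}
\nabla_{z_0}f_\eps(y)=\eps\,\chi(\norm{y_{>0}})\,\mathbf n+\lambda(y)\big(\mathbf n+(\varrho_0/\varrho)\mathbf t\big)+O(\eps^3),\qquad|\lambda(y)|\le C\eps.
\end{equation}
The middle term collects the dependence on $\vartheta$, which carries the coefficient $a_1=\eps^2$. Since $\norm{y_{>0}}\le\eta+C\eps<1$, the cutoff in \eqref{eq:base} equals $1$. Let $w$ be the vector $\mathbf n-\mathbf t$ evaluated at $x_k$. It is orthogonal to the value of $\mathbf n+(\varrho_0/\varrho)\mathbf t$ at $x_k$. Hence
\[
\ip{\nabla_{z_0}f_\eps(y)}{w}\ge\eps-C\eps\eta-C\eps^3\ge\eps/2
\]
if $\eta$ is a small constant. The $z_0$ directions are tangent to every stratum, so all elements of $D(y)$ have first block $\nabla_{z_0}f_\eps(y)$. The inequality passes to convex combinations, and $\norm w=\sqrt2$. Therefore $\cM_\eta(x_k)\ge\eps/3$.
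\end{proof}

\subsection{End of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_1\ge8$ be such that every $f_\eps$ is supported in $\{\norm x\le C_1\}$.

(i) Given $\gamma\in(0,1]$, take the largest $\eps$ allowed in Proposition~\ref{prop:orbit} with $\eps^{2R}\le\gamma$. Then $c\le\eps^{2R}/\gamma\le1$. The function $h=(\eps^{2R}/\gamma)f_\eps$ has the same orbit for the step $\gamma$, and $\cM_c(x_k)\ge c\gamma^{1/(2R)}$ along it.

It remains to make $h$ semialgebraic. Take polynomials $h_j$ converging to $h$ in $C^2$ on $\{\norm x\le2C_1\}$. Adding Hermite interpolation polynomials of bounded degree, which tend to zero, we arrange that $\nabla h_j=\nabla h$ on the finite orbit. Let $\zeta$ be a semialgebraic $C^2$ function equal to $1$ for $\norm x\le C_1+1$ and to $0$ for $\norm x\ge2C_1$. Then $\zeta h_j\to h$ in $C^2(\R^d)$, and the orbit is preserved. A perturbation of $C^2$ norm $\nu$ changes $\sup|f|$, $G$, $L_2$ and $\cM_c$ by at most $\nu$. So $f=\zeta h_j$ has the required properties for large $j$.

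(ii) Let $\ell_j=4^{-j}$ for $j\ge1$, let $\mathbf u$ be a unit vector in $\cX_0$, and put
\[
f=\sum_{j\ge1}h_j,\qquad h_j(x)=\ell_j^3f_{\eps_j}(x/\ell_j-2C_1\mathbf u),\qquad\gamma_j=\eps_j^{2R}/\ell_j,
\]
with $\eps_j$ to be chosen. The support of $h_j$ is at distance at least $2\ell_j$ from the other supports, and the supports accumulate only at $0\in\cX_0$. By scaling, $h_j\in\cF_R(C\ell_j)$. In particular, by \eqref{eq:proj}, the restriction of $h_j$ to $\cX_0$ has Hessian $O(\ell_j)$. So the series converges in $C^1(\R^d)$, its restriction to $\cX_0$ converges in $C^2$, and $f$ is smooth away from the origin. It follows that $f\in\cF_R(C)$.

The rescaled orbit of $f_{\eps_j}$ is an orbit of $f$ for the step $\gamma_j$. Along it,
\[
\cM_{c\ell_j}(x_k)^2\ge\ell_j^4\eps_j^2/9\ge\ell_j^5\gamma_j^{1/R}/9.
\]
It suffices to choose $\eps_j$ so small that $0<1/\log(1/\gamma_j)\le\min\{c\ell_j,\ell_j^5/9\}$.
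\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
For large $K$ the upper bound follows from Corollary~\ref{cor:rate} and \eqref{eq:Mg}, whose constants are uniform over $\cF_R(L)$. For the remaining $K$ it follows from $\cM_c\le L$.

If $\gamma\ge K^{-R/(R+1)}$, the lower bound is Theorem~\ref{thm:lower}(i). Otherwise let $\nu=\frac12K^{-1/(2R+2)}$ and $f(x)=\sin(\nu\ip{\mathbf u}{x})$, with $\mathbf u$ a unit vector in $\cX_0$. Then $f\in\cF_R(1)$. Starting from $x_1=0$, we have $\nu|\ip{\mathbf u}{x_k}|\le\nu^2\gamma K\le1/4$ for $k\le K$. Hence $\ip{\nabla f(y)}{\mathbf u}\ge\nu\cos(3/4)$ whenever $\norm{y-x_k}\le1$, and so $\cM_c(x_k)\ge\nu/2$.
\end{proof}

\section{Extensions: varying step sizes and stochastic subgradients}\label{sec:ext}

In this section Assumptions~\ref{ass:lip} and~\ref{ass:main} hold, and constants may depend on $d,R,n,G,L_0,L_1,L_2$.

\subsection{Varying step sizes}

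We use the doubling argument of \cite[Section 4.1]{CS}.

\begin{corollary}
There are $\gamma_0,C>0$ with the following property. Let $\gamma_0\ge\gamma_1\ge\dots\ge\gamma_K>0$, and let $x_{k+1}\in x_k-\gamma_k\partial f(x_k)$ with $x_1,\dots,x_K\in\cK$. Then there are strata $\Psi_k$ with $\dist(x_k,\Psi_k)\le C\gamma_k^{(2\rank(\Psi_k)+1)/(2R)}$ and
\[
\sum_{k=1}^K\gamma_k\norm{\nabla g_{\Psi_k}(x_k)}^2\le16\,(f(x_1)-f(x_K))+C\Big(\gamma_1^{1/R}+\sum_{k=1}^K\gamma_k^{1+1/R}\Big).
\]
\end{corollary}

\begin{proof}
When $2^{-i-1}\gamma_1<\gamma_k\le2^{-i}\gamma_1$, apply Proposition~\ref{prop:descent} with $u=0$, $\tau=0$, $\kappa=\kappa_i:=(2^{-i}\gamma_1/c_1)^{1/R}$ and $\delta=\sqrt{\kappa_i}$. Then $\omega^2=4\kappa_i\le C\gamma_k^{1/R}$. By \eqref{eq:close}, passing to the Lyapunov function of index $i$ costs at most $10nG\kappa_i$. This happens at most once for each $i$, and $\sum_i\kappa_i\le C\gamma_1^{1/R}$. Summing as in the proof of Theorem~\ref{thm:upper} gives the result.
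\end{proof}

\subsection{Stochastic subgradients}

Let $x_1\in\cK$ be deterministic and let
\[
x_{k+1}=x_k-\gamma(v_k+\xi_k),\qquad v_k\in\partial f(x_k).
\]
We assume that $x_k$ and $v_k$ are adapted to a filtration $(\mathcal G_k)$, that $\E[\xi_k\mid\mathcal G_k]=0$, and that $\E\norm{\xi_k}^2\le\sigma^2$. Let $T\le\infty$ be the first index with $x_T\notin\cK$.

\begin{theorem}\label{thm:noise}
Suppose that $f\ge f_*$ on $\cK$. There are $\nu_0,C>0$ such that the following holds whenever $\nu:=\gamma^{1/R}+(\sigma^2\gamma)^{1/(R+1)}\le\nu_0$. There is a Borel map $\Psi:\cK\to\bX$ with $\dist(x,\Psi(x))\le C\nu^{\rank(\Psi(x))+1/2}$ such that, for all $K\ge1$,
\[
\frac1K\,\E\sum_{k\le K,\ k<T}\norm{\nabla g_{\Psi(x_k)}(x_k)}^2\le\frac{16\,(f(x_1)-f_*)+C\nu}{\gamma K}+C\nu.
\]
\end{theorem}

For fixed $\sigma$, the choice $\gamma=K^{-(R+1)/(R+2)}$ gives the rate $K^{-1/(R+2)}$. We do not prove that this stochastic rate is optimal.

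\begin{proof}
Take $\kappa=c_1^{-1/R}\nu$ and $\delta=\sqrt\kappa$, and choose the extension $\bar f$ with $\bar f\ge f_*$. Average over the parameters $(u,\tau)$ of Proposition~\ref{prop:descent}, using a fixed smooth probability density rescaled by $\kappa^R$. Let $\tilde H(z,t)$ be the average of $H(z+u,t+\tau)$, and let $\tilde F(x)=\tilde H(x,\bar f(x))$. Then $\tilde F$ is $C$-Lipschitz, $|\tilde F-\bar f|\le C\kappa$, and $\tilde F$ satisfies \eqref{eq:descent}. Moreover $\norm{\nabla\tilde H}\le C$ and $\norm{\nabla^2\tilde H}\le C\kappa^{-R}$.

We claim that, for $x\in\cK$, the function $\tilde F$ has a $C\kappa^{-R}$-Lipschitz gradient on the ball $B$ of centre $x$ and radius $\kappa^R/4$. Suppose first that $\dist(x,\sX_{d-1})\ge\kappa^R/2$. Then $B$ lies in an open stratum, $\nabla\bar f$ is $4L_2\kappa^{-R}$-Lipschitz on $B$ by \eqref{eq:proj}, and the chain rule applies.

Otherwise, $\top$ is not valid at any point $z=x'+u$ with $x'\in B$. By Lemma~\ref{lem:valid}, the continuous function $H(z,\cdot)$ takes finitely many values on the interval $|t-\bar f(z)|\le G\kappa^R$, so it is constant there. Thus $F_{u,\tau}(x')=F(x'+u)$. On $B$, the function $\tilde F$ is then a mollification of the Lipschitz function $F$ at scale $\kappa^R$, and the claim follows.

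For $y=x-\gamma v$ with $v\in\partial f(x)$, and for every $h\in\R^d$, we deduce that
\[
\tilde F(y+h)\le\tilde F(y)+\ip{\nabla\tilde F(y)}{h}+C\kappa^{-R}\norm h^2.
\]
This follows from the claim if $\norm h\le\kappa^R/8$, and from the Lipschitz bound on $\tilde F$ otherwise. Apply it with $x=x_k$, $v=v_k$ and $h=-\gamma\xi_k$ on the event $\{k<T\}\in\mathcal G_k$. Together with \eqref{eq:descent} it gives
\[
\frac\gamma{16}\E\big[\mathbf 1_{k<T}\norm{\nabla g_{\Psi(x_k)}(x_k)}^2\big]\le\E\big[\mathbf 1_{k<T}(\tilde F(x_k)-\tilde F(x_{k+1}))\big]+C\gamma(\kappa+\kappa^{-R}\sigma^2\gamma).
\]
Since $\kappa^{-R}\sigma^2\gamma\le\nu$, summing over $k$ proves the theorem.
\end{proof}

\section{Remaining proofs}\label{sec:rem}

\subsection{Proof of Lemma~\ref{lem:projection}}

Let $y,y'\in\cX$. Integrate Assumption~\ref{ass:main}(iii) along paths in $\cX$ from $y$ to $y'$ whose lengths tend to the inner distance. By (ii), this gives
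\[
\norm{(I-P_y)(y'-y)}\le L_0^2L_1\norm{y'-y}^2/\rho_\cX(y).
\]
Now let $x\in\cC^*(\cX)$, and let $y$ be a nearest point to $x$ in $\overline\cX$. Since $d_\cX(x)<\rho_\cX(x)$, the point $y$ is not in the frontier of $\cX$. So $y\in\cX$, and $x-y$ is normal to $\cX$ at $y$. We have $\rho_\cX(y)\ge\rho_\cX(x)/2$, and hence $\norm{x-y}\le2c_0\rho_\cX(y)$. Consequently
\begin{equation}\label{eq:reach}
|\ip{x-y}{y'-y}|\le\tfrac14\norm{y'-y}^2\qquad(y'\in\cX).
\end{equation}
It follows that $\norm{x-y'}^2\ge\norm{x-y}^2+\frac12\norm{y'-y}^2$, so the nearest point is unique. Letting $y'\to y$ along curves in \eqref{eq:reach} shows that the shape operator $\Sigma$ of $\cX$ at $y$ in the direction $x-y$ has norm at most $1/2$.

On an open set where the nearest point to a $C^2$ submanifold exists and is unique, the projection is $C^1$ with Jacobian $(I-\Sigma)^{-1}P_y$; see \cite{DH} and \cite[Theorem C]{LeS}. As $\Sigma$ is self-adjoint on the tangent space, the bounds on $J$ follow. Finally, $\nabla g_\cX(x)=J\nabla_\cX f(y)$. \qed

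\subsection{Proof of Lemma~\ref{lem:curve}}\label{sec:curve}

\emph{Part I: a snowflake curve.} Let $\mathbf e_0,\dots,\mathbf e_3$ be the standard basis of $\mathbb C^4$, and put
\[
\Gamma(t)=\eps\sum_{j=0}^m2^{-j}e(4^jt)\,\mathbf e_{j\bmod4}.
\]
Then $\norm\Gamma\le2\eps$, $\norm{\Gamma'}\le C$ and $\norm{\Gamma''}\le C\eps^{-2}$. Let $t,t'\in\T$ be at distance $h>0$, and let $j\le m$ be the largest index with $4^jh\le1/2$. Consider the coordinate $j\bmod4$ of $\Gamma(t)-\Gamma(t')$. The summand of index $j$ has modulus at least $4\eps2^jh$. The earlier summands contribute at most $\frac{2\pi}{15}\eps2^jh$. Later summands occur only if $j<m$. In that case $4^jh>1/8$, and they contribute at most $\frac2{15}\eps2^{-j}\le\frac{16}{15}\eps2^jh$. Hence
\begin{equation}\label{eq:snow}
\norm{\Gamma(t)-\Gamma(t')}\ge2\eps2^jh\ge\tfrac12\min\{h,\eps\sqrt h\}.
\end{equation}

\emph{Part II: adding a large loop.} Let $\tau_0(\theta)=\min\{2\theta,1\}$ on $[0,1]$, extended by $\tau_0(\theta+1)=\tau_0(\theta)+1$. Let $\tau$ be its convolution with a standard even mollifier supported in $[-\eps,\eps]$, and let $\sigma(\theta)=2\theta-\tau(\theta)$. Both functions are nondecreasing and increase by $1$ over a period, and $|\tau''|\le C/\eps$. Define
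\[
Y(\theta)=\big(\eps e(\theta),\ \Gamma(\tau(\theta)),\ e(\sigma(\theta))-1\big)\in\mathbb C^6=\R^{12}.
\]
Then $\eps\le\norm Y\le3\eps+|e(\sigma)-1|$ and $\norm{Y'}\le C$. On the arc $A=[\frac12+\eps,1-\eps]$ we have $\tau=1$ and $\sigma=2\theta-1$, so $\norm{Y''}\le C$. On the complementary arc $[-\eps,\frac12+\eps]$ we have $|\sigma|\le4\eps$, so $\norm Y\le C\eps$; there $\norm{Y''}\le C\eps^{-2}$. Thus $\norm{Y''}\le C/\norm Y^2$ everywhere. Also $\norm Y\ge1$ on $[\frac58,\frac78]$.

We verify the first inequality of (b) for $Y$. Put $\rho=\norm{Y(\theta)}$ and $\ell=\norm{Y(\theta)-Y(\theta')}$. Since $h\le1/2$, we may assume that $\ell<c\rho$ for a small constant $c$.

Suppose that $\theta,\theta'\in A$. If $h\le1/4$, the last coordinate gives $\ell\ge8h$. If $h>1/4$, the shorter arc between $e(\sigma(\theta))$ and $e(\sigma(\theta'))$ contains $1$, so $\ell\ge|e(\sigma(\theta))-1|$. The first coordinate gives $\ell\ge\eps$. Then $\rho\le4\ell$, which we have excluded.

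Suppose that one of the two points is outside $A$. Then $\rho\le C\eps$, so $\ell<\eps$, and the first coordinate forces $h\le1/4$. The increments of $\tau$ and $\sigma$ between the two points are nonnegative and add up to $2h$, so one of them lies in $[h,1/2]$. By \eqref{eq:snow}, or by the last coordinate, $\ell\ge\frac12\min\{h,\eps\sqrt h\}$. Therefore $h\le2\ell+4\ell^2/\eps^2\le C(\ell+\ell^2/\rho^2)$.

Letting $\theta'\to\theta$ gives $\norm{Y'}\ge c$. Let $Z$ be the constant-speed reparametrization of $Y$, divided by the length of $Y$. This length is $\asymp1$, the reparametrization is uniformly bi-Lipschitz, and $\norm{Z''}\le C\norm{Y''}$ at corresponding points. So (a), (c) and the first inequality of (b) hold for $Z$. The second inequality of (b) follows from the first and from $\norm Z^2\ge c/N$. \qed

\subsection{Proof of Lemma~\ref{lem:ext}}\label{sec:whitney}

We use Whitney's extension theorem in the following form \cite[Chapter VI, Theorem 4]{Ste}. Let numbers $u(z)$ and vectors $\xi(z)$ be given on a closed subset of $\R^{12}$, with $|u|,\norm\xi\le M$ and
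\[
\norm{\xi(z')-\xi(z)}\le M\norm{z'-z},\qquad|u(z')-u(z)-\ip{\xi(z)}{z'-z}|\le M\norm{z'-z}^2.
\]
Then some $C^1$ function on $\R^{12}$ has these values and gradients, and the function, its gradient and the Lipschitz constant of its gradient are bounded by $CM$. If the set is finite, the function can be taken smooth. To see this, mollify at a small scale and restore the finitely many values and gradients with fixed bump functions, whose coefficients tend to zero with the scale.

(a) Put $\xi=u'Z'$. Then $\norm\xi\le C$, $\norm{\xi'}\le C/\norm Z^2$ and $u'=\ip\xi{Z'}$. Fix $\rho\in2^\Z$, and consider $\theta,\theta'\in\Theta$ whose images under $Z$ lie in the annulus $\rho/2\le\norm z\le2\rho$. In particular $\rho\le C$. With $h$ and $\ell$ as in Lemma~\ref{lem:curve}(b), we claim that
\begin{equation}\label{eq:jets}
\norm{\xi(\theta')-\xi(\theta)}\le C\ell/\rho^2,\qquad
|u(\theta')-u(\theta)-\ip{\xi(\theta)}{Z(\theta')-Z(\theta)}|\le C\ell^2/\rho^2.
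\end{equation}
If $\ell\ge c\rho^2$, the left-hand sides are at most $C$ and $C(h+\ell)$, and Lemma~\ref{lem:curve}(b) gives \eqref{eq:jets}. If $\ell<c\rho^2$ with $c$ small, then $h\le C\ell\le\rho/4$. So $\norm Z\ge\rho/4$ on the short arc from $\theta$ to $\theta'$, and $\norm{\xi-\xi(\theta)}\le Ch/\rho^2$ on that arc. This gives the first bound. The second follows by integrating $\ip{\xi-\xi(\theta)}{Z'}$ over the arc.

By \eqref{eq:jets}, Whitney's theorem applies in the variable $z/\rho$ with $M=C$. It gives a smooth $u_\rho$ with $\norm{\nabla^lu_\rho}\le C\rho^{-l}$ that has the required values and gradients at the points of $Z(\Theta)$ in the annulus. We take $u_\rho=0$ if the annulus carries no nonzero data. The functions $\chi(\norm z/\rho)-\chi(2\norm z/\rho)$ are supported in these annuli and form a partition of unity on $\R^{12}\setminus\{0\}$. Gluing the $u_\rho$ with this partition gives a slow extension with the stated support.

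(b) On $\Iin$ we have $N\le C/\norm Z^2$, so (a) applies to $u/N$. Multiplying back by $N$ gives an extension of $u$ whose Hessian is $O(N^2)$. At the points of $Z(\Theta\cap\Iin)$ its value is $O(1)$ and its gradient is $O(N)$. The same bounds therefore hold within distance $1/N$ of these points. Multiply by a cutoff that is supported in this neighbourhood, equals $1$ near the points, and has $l$th derivative $O(N^l)$. The result is fast. At the other points of $Z(\Theta)$ the value and the gradient were zero, and they remain zero.

(c) By Lemma~\ref{lem:curve}(b), the points $Z_k=Z(k/N)$, $1\le k\le N$, are $c/N$-separated. By Lemma~\ref{lem:curve}(a), the prescribed gradient $\xi_k$ at $Z_k$ has norm at most $C/(N\norm{Z_k}^2)$. For a large constant $C_0$ put
\[
V(z)=\sum_{k=1}^N\ip{\xi_k}{z-Z_k}\,\chi(C_0N\norm{z-Z_k}).
\]
The summands have disjoint supports, and $\norm{\nabla^lV(z)}\le CN^{l-2}\norm z^{-2}\le C\norm z^{-l}$ on each of them. Hence $V$ is slow. \qed

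\end{document}
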